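\documentclass[a4paper,10pt]{article}
\usepackage{enumerate,amsmath,amssymb,amsthm,geometry,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}

\title{Link-by-link sharing in Network Games:\\ a converse to Myerson's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We ask which two-person sharing rules can hold on all links of a network at once, when the disagreement payoffs on a link are the payoffs in the network without it. By Myerson's theorem, equal division of the gains can. We prove three converses, none of which assumes linearity or anonymity. The first two concern rules in which a player's share is an increasing bijection of the amount shared and of her own disagreement payoff. If all pairs among at least three players can link, rules that vary freely with the link and the network are compatible in all games with externalities exactly when they equalize gains in some system of utilities. For component additive games, rules that vary only with the link and pay zero in the zero problem are compatible exactly when each 2-connected block uses one utility scale per player and one discount factor per link. The third converse treats a class of individually rational rules on monotone games. It implies that, on a 2-connected network, symmetric Nash bargaining with smooth concave utilities is solvable in all such games only if all players have the same constant absolute risk aversion. The outcome is then the Myerson value.
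\end{abstract}

\section{Introduction}
We study the allocation rules for network games that can be reached link by link. Two linked players look at what each would receive if their link were severed, and divide their joint payoff by a two-person rule. If every pair divides its gain equally, we obtain the fairness axiom of \cite{Myerson77}, called Equal Bargaining Power in \cite{JW}. Together with Component Balance it determines the Myerson value. The remarkable half of this theorem is existence. A component with $k$ players leaves $k-1$ degrees of freedom, whereas the axiom imposes an equation for every link, so each independent cycle contributes one equation too many. Existence is known to persist with player weights \cite{DNT,Haeringer}, without transferable utility \cite{Myerson80,KS}, and with externalities across components \cite{Feldman,Navarro}. Recently, \cite{Huettner} proved it for balanced contributions with externalities. Equations of the same kind underlie the models of bilateral renegotiation in \cite{SZ,FG}. Each of these works starts from a particular equation and solves it. They leave open which equations can be solved.

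This question matters for the compromise between marginalism and egalitarianism. Following the egalitarian Shapley values \cite{Joosten,BFJ}, Borkotokey, Goala, Kakoty and Boruah \cite{BGKB} mix the Myerson value with the component-wise equal division rule in the proportions $\alpha$ and $1-\alpha$. Both ingredients can be reached link by link, the first by equal gains and the second by equal payoffs. We shall see that their proper mixtures cannot be, if each link keeps a fixed rule. Yet in an example such as the transport corridor of \cite{BGKB}, solidarity may have to be written into agreements between neighbours. One would like to know which forms of it survive when the network has cycles. Other variants of fairness are studied in \cite{BRS} and, for cycle-free graphs, in \cite{HLT,RSY}. The closest converse results that we know belong to rationing and surplus sharing, where \cite{DV} asks which two-person rules have consistent extensions, and \cite{Moulin,Young} derive functional forms from consistency and composition axioms. There the claims are given. Here the disagreement payoffs are produced by the rules themselves, and no composition axiom is assumed.

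In this paper, we show that the mere existence of a solution forces Equal Bargaining Power, up to a choice of utilities. Theorems \ref{thm:1} and \ref{thm:2} concern \emph{regular} rules, in which a share is an increasing bijection of the joint payoff and of the player's own disagreement payoff. In Theorem \ref{thm:1}, all links are feasible, externalities are allowed, and every link may use a different rule in every network. The equations are always solvable if and only if they express equal gains in some utilities defined on networks and money. In Theorem \ref{thm:2}, the feasible links are arbitrary, the games are the component additive ones of \cite{BGKB}, and each link keeps one rule, which pays zero in the zero problem. The solvable systems are then those in which, block by block, the shares $x$ and the disagreement payoffs $d$ satisfy
\begin{equation}\label{eq:delta}
u_i(x_i)-\delta_{ij}u_i(d_i)=u_j(x_j)-\delta_{ij}u_j(d_j).
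\end{equation}
Thus a constant degree of marginalism $\delta_{ij}$ on each link is a consequence of solvability. Theorem \ref{thm:3} keeps to the usual bargaining situation, with monotone games and nonnegative gains, on a 2-connected network. It allows us to say exactly when Nash bargaining between risk averse players can take place on all links. The sufficiency parts adapt known arguments, as we indicate. The necessity parts are the contribution of the paper.

Section \ref{sec:2} sets up the model. Section \ref{sec:3} contains the two characterizations of regular rules. Section \ref{sec:4} deals with individually rational bargaining, and Section \ref{sec:5} concludes.

\section{Model Formulation}\label{sec:2}
Our notation for networks is that of \cite{JW,BGKB}. Games with externalities are taken from \cite{Navarro}.
\begin{itemize}
\item \textit{Players and networks}\\
Let $N=\{1,\dots,n\}$ with $n\ge3$, and let $g_N$ be the set of all links $ij$. We fix a set $\Gamma\subseteq g_N$ of feasible links. A network is a subset $g\subseteq\Gamma$. We write $l(g)$ for its number of links, $L_i(g)$ for the links of player $i$, and $n_i(g)$ for their number.

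\item \textit{Parts and blocks}\\
The parts of $g$ are the maximal sets of players connected in $g$. An isolated player forms a part by herself. A block is a maximal 2-connected subnetwork of $\Gamma$ with at least three players. Every cycle lies in one block, any two links of a block lie on a common cycle, and the links outside all blocks are the bridges of $\Gamma$.

\item \textit{Games}\\
A game with externalities $w$ assigns a real worth $w(K,g)$ to every part $K$ of every network $g$. These games form the class $\mathbb W$. A component additive game $v$ assigns an arbitrary worth to each nonempty connected network, and $v(g)$ is the sum of the worths of the components of $g$. It is the member of $\mathbb W$ with $w(K,g)=v(g|_K)$, so isolated players are worth zero. These games form the class $\mathbb H$. The class $\mathbb M\subseteq\mathbb H$ consists of the monotone games, for which $g\subseteq g'$ implies $v(g)\le v(g')$.

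\item \textit{Allocation rules}\\
An allocation rule assigns a vector $Y(g,w)\in\R^N$ to each network and game. It is Component Balanced if $\sum_{i\in K}Y_i(g,w)=w(K,g)$ for every part $K$ of $g$. We usually write $Y(g)$.

\item \textit{Link rules and protocols}\\
A link rule for $ij$ takes an amount $t$ and disagreement payoffs $(d_i,d_j)$, and returns shares $(x_i,x_j)$ with $x_i+x_j=t$. Until Section \ref{sec:4}, it is defined for all $(t,d_i,d_j)\in\R^3$. A protocol $B$ specifies a link rule $B^{g,ij}$ for each network $g$ and each $ij\in g$. It is \emph{stationary} if $B^{g,ij}$ does not depend on $g$.

\item \textit{Solvability}\\
An allocation rule follows $B$ if, in every game and for all $ij\in g$,
\[
\big(Y_i(g),Y_j(g)\big)=B^{g,ij}\big(Y_i(g)+Y_j(g);\,Y_i(g-ij),Y_j(g-ij)\big).
\]
The protocol is \emph{solvable} on a class of games if some Component Balanced allocation rule on that class follows it.

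\item \textit{Scales and equal gains}\\
A \emph{scale} is a strictly increasing bijection of $\R$. A utility system $U$ gives a scale $U_i(g,\cdot)$ for each player $i$ and network $g$. The rule $B^{g,ij}$ \emph{equalizes gains in $U$} if its shares always satisfy
\begin{equation}\label{eq:gains}
U_i(g,x_i)-U_i(g-ij,d_i)=U_j(g,x_j)-U_j(g-ij,d_j).
\end{equation}
The choice $U_i(g,x)=x$ is Equal Bargaining Power. On $\mathbb H$ it gives the Myerson value $Y^{MV}$.

\item \textit{The component-wise egalitarian Myerson value}\\
Let $Y^{CE}$ divide the worth of each component equally. The value of \cite{BGKB} is $Y^{\alpha-CEM}=\alpha Y^{MV}+(1-\alpha)Y^{CE}$.
\end{itemize}

\begin{example}
A symmetric link rule need not be solvable. Let every link use $x_i-x_j=(d_i-d_j)^3$, and let the single links $23$, $13$, $12$ be worth $0$, $2$, $4$. Then $Y_1-Y_2=1$ on $\{13,23\}$, $Y_2-Y_3=7$ on $\{12,13\}$, and $Y_3-Y_1=-8$ on $\{12,23\}$. On the triangle these differences would have to be $1$, $343$ and $-512$, which do not add up to zero.
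\end{example}

\begin{example}
Let every link use $x_i-x_j=\frac12(d_i-d_j)$. This protocol is solvable by Theorem \ref{thm:2}. Suppose that a network is worth $48$ if it contains $12$, and nothing otherwise. Table \ref{tab:1} gives the payoffs on the line $\{12,23,34\}$. The unproductive players $3$ and $4$ are both supported, but the neighbour of the productive pair receives more.
\end{example}

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$i$ & $Y_i^{MV}$ & $Y_i^{CE}$ & $Y_i^{\frac12-CEM}$ & link by link\\ \hline
1 & 24 & 12 & 18 & 19\\ \hline
2 & 24 & 12 & 18 & 19\\ \hline
3 & 0 & 12 & 6 & 7\\ \hline
4 & 0 & 12 & 6 & 3\\ \hline
\end{tabular}
\caption{Solidarity within a component and solidarity along links.}\label{tab:1}
\end{table}

\section{Characterization}\label{sec:3}
Our axioms concern a single link rule. A protocol satisfies an axiom if all its link rules do.

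\begin{axiom}\textbf{Resource Monotonicity}:\label{ax:1}
For fixed $(d_i,d_j)$, each share is a scale as a function of $t$.
\end{axiom}
\begin{axiom}\textbf{Disagreement Monotonicity}:\label{ax:2}
For fixed $t$ and $d_j$, the share $x_i$ is a scale as a function of $d_i$, and likewise with $i$ and $j$ exchanged.
\end{axiom}
\begin{axiom}\textbf{Null Problem}:\label{ax:3}
If $t=d_i=d_j=0$, then $x_i=x_j=0$.
\end{axiom}

\noindent We call a protocol \emph{regular} if it satisfies Axioms \ref{ax:1} and \ref{ax:2}. Every utility system defines a regular protocol through Eq.~\eqref{eq:gains}.

Fix $(d_i,d_j)=(a,b)$ and let $t$ vary. By Axiom \ref{ax:1}, the shares trace the graph of a scale $x_j=\varphi^{g,ij}_{a,b}(x_i)$, which we call a \emph{curve} of the rule. The number $\varphi^{g,ij}_{a,b}(x)-y$ has the same sign as $B_j^{g,ij}(x+y;a,b)-y$. Hence, by Axiom \ref{ax:2},
\begin{equation}\label{eq:b}
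b\mapsto\varphi^{g,ij}_{a,b}(x)\ \text{ is a scale for all $a$ and $x$.}
\end{equation}
In a given game, \emph{the curve of $ij$ in $g$} is the one with $(a,b)=(Y_i(g-ij),Y_j(g-ij))$. A family of scales is \emph{simple} if each point of $\R^2$ lies on the graph of exactly one member.

Four propositions prepare the first characterization.

\begin{proposition}\label{p:tools}\
\begin{enumerate}[(i)]
\item Let $H$ be a simple family that contains $\id$ and is closed under composition. Then there is a scale $u$ with $u(0)=0$ such that $u\circ M-u$ is constant for each $M\in H$.
\item If a scale $f$ satisfies $f(p+q)=f_1(p)+f_2(q)$ for some functions $f_1,f_2$ and all $p,q$, then $f$ is affine.
\item The family of sets $\{(x,y):u_j(y)-u_i(x)=c\}$, $c\in\R$, determines the scales $u_i,u_j$ up to additive constants and a common positive factor.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Given $M\in H$, take $M'\in H$ with $M'(M(0))=0$. Then $M'\circ M=\id$, so $H$ is a group. Distinct members have disjoint graphs, so the pointwise order on $H$ is total, and it is invariant under composition on either side. It is Archimedean, since $M>\id$ implies $M^k(0)\to\infty$. H\"older's theorem states that an Archimedean totally ordered group has an order preserving embedding $\tau$ into $(\R,+)$, see \cite{Fuchs}. Now $M\mapsto M(0)$ is an order isomorphism from $H$ to $\R$. Thus $\tau(H)$ is a dense and order complete subgroup, and so equals $\R$. Put $u(M(0))=\tau(M)$.

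(ii) The function $f-f(0)$ is additive and increasing, hence linear.

(iii) If $\psi_i\circ u_i$ and $\psi_j\circ u_j$ give the same family, then $\psi_j(p+c)-\psi_i(p)$ depends only on $c$. Apply (ii).
\end{proof}

The existence argument below extends a solution from a spanning forest by an alternating sum around a cycle. The same strategy is used in \cite{Huettner}, where players are deleted instead of links.

\begin{proposition}\label{p:exist}
Let $B$ be a regular protocol.
\begin{enumerate}[(i)]
\item At most one Component Balanced rule follows $B$. For this rule, $Y(g)$ depends only on the worths at subnetworks of $g$.
\item Suppose that for each cycle $C\subseteq\Gamma$ there is a utility system in which all the rules $B^{g,ij}$ with $ij\in C$ equalize gains. Then $B$ is solvable on $\mathbb W$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $l(g)$. The payoffs at proper subnetworks determine the curves in $g$. Along a spanning tree of a part $K$, these curves express all payoffs in $K$ as scales of one of them. A sum of scales is a scale, so exactly one such vector has total $w(K,g)$. This proves (i).

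For (ii), define $Y(g)$ in this way from a spanning forest. Let $e^*\in g$ lie outside the forest, and let $C$ be the cycle that it closes. Orient $C$, take its utility system, and put $z_i(g')=U_i(g',Y_i(g'))$. For an oriented link $e=ij\in C\cap g'$, let
\[
\rho_e(g')=[z_j(g')-z_i(g')]-[z_j(g'-e)-z_i(g'-e)].
\]
Differences add up to zero around $C$, and therefore
\begin{equation}\label{eq:cycle}
\sum_{e\in C}\ \sum_{E\subseteq C-e}(-1)^{|E|}\rho_e(g-E)=\sum_{E\subseteq C}(-1)^{|E|}\sum_{ij\in C}[z_j(g-E)-z_i(g-E)]=0.
\end{equation}
On the left, the terms with $E\ne\emptyset$ vanish by induction, and $\rho_e(g)=0$ for $e\neq e^*$ by construction. Hence $\rho_{e^*}(g)=0$, as required.
\end{proof}

We shall repeatedly use one consequence of (i): \emph{the curve of a link, in any network, depends only on the worths at networks that do not contain this link.}

Let $B$ be solvable on $\mathbb W$ or on $\mathbb H$, and let $i,j$ lie in a part $K$ of $g$. Denote by $M^g_{ij}$ the composition of the curves along a path from $i$ to $j$. If only the worth of $K$ varies, then $Y_i(g)$ is a scale of that worth and $(Y_i(g),Y_j(g))$ traces the graph of $M^g_{ij}$. In particular, $M^g_{ij}$ does not depend on the path.

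\begin{proposition}\label{p:level}
Let $B$ be regular and solvable on $\mathbb W$ or on $\mathbb H$. Let $ij\in\Gamma-g$, with $i$ and $j$ in the same part of $g$. In every game,
\[
M^{g+ij}_{ij}=\varphi^{g+ij,ij}_{a,\,M^g_{ij}(a)}\qquad\text{for all }a\in\R.
\]
The maps $M^g_{ij}$ of two games are either equal or have disjoint graphs.
\end{proposition}
\begin{proof}
Vary the worth of this part of $g$. The curves in $g+ij$ along a path of $g$ from $i$ to $j$ do not change, so neither does $M^{g+ij}_{ij}$. Meanwhile, the disagreement point of $ij$ traces the graph of $M^g_{ij}$. This gives the formula. If two games give maps $M,M'$ that agree at one point, the formula yields $\varphi_{a,M(a)}=\varphi_{a,M'(a)}$ for every $a$. Then $M=M'$ by \eqref{eq:b}.
\end{proof}

A \emph{split} of $g$ divides one part into two sets $S,T$, each connected in $g$. Let $g^\circ$ be $g$ without the links between $S$ and $T$. We call $w(T,g^\circ)$ the \emph{parameter} of the split. Deleting a link from a spanning forest of $g$ defines a split, and its network $g^\circ$ contains all the other links of the forest.

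\begin{proposition}\label{p:free}
Let $B$ be regular and solvable on $\mathbb W$.
\begin{enumerate}[(i)]
\item Let only the parameter $s$ of a split vary. The curves of the links of $g^\circ$ do not change in any network. For $i\in S$, $j\in T$ and $x\in\R$, the map $s\mapsto M^g_{ij}(x)$ is a scale.
\item Starting from any game, we can change the worths so that $Y(g)$ becomes any prescribed vector in $\R^N$. If $ij\in g$ and the payoffs of $i$ and $j$ are to stay as they are, only worths at networks containing $ij$ need to be changed.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The first assertion holds because $s$ is a worth at $g^\circ$. It therefore suffices to prove the second for one link $ij$ between $S$ and $T$. We use induction on the number of such links. If $ij$ is the only one, then $Y_i(g^\circ)$ is fixed and $Y_j(g^\circ)$ is a scale of $s$, so \eqref{eq:b} applies. Otherwise, Proposition \ref{p:level} gives $M^g_{ij}=\varphi^{g,ij}_{0,b}$ with $b=M^{g-ij}_{ij}(0)$. By induction $b$ is a scale of $s$, and \eqref{eq:b} applies again.

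(ii) Take a spanning forest of $g$. By (i), the parameter of each of its links can be chosen so that the curve of that link passes through the prescribed payoffs, without moving the other curves of the forest. Then give the parts of $g$ the prescribed totals. For the last assertion, take a forest containing $ij$ and leave the parameter of $ij$ unchanged.
\end{proof}

\begin{theorem}\label{thm:1}
Let $\Gamma=g_N$. A regular protocol is solvable on $\mathbb W$ if and only if there is one utility system in which all its link rules equalize gains.
\end{theorem}
\begin{proof}
Sufficiency follows from Proposition \ref{p:exist}. Conversely, let $Y$ follow $B$, and let $y^0(g)$ be the payoffs in the zero game. By downward induction on $l(g)$, we construct scales with $U_i(g,y_i^0(g))=0$. Writing
\[
D_{ij}(g)=U_j(g,Y_j(g))-U_i(g,Y_i(g)),
\]
we require the following in every game.
\begin{enumerate}[(A)]
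\item For $ij\in g$, the difference $U_j(g,x_j)-U_i(g,x_i)$ is constant along the curve of $ij$ in $g$.
\item For $ij\notin g$, we have $D_{ij}(g+ij)=D_{ij}(g)$.
\end{enumerate}
Every disagreement point occurs in some game, by Proposition \ref{p:free}(ii). So (A) and (B) imply Eq.~\eqref{eq:gains}.

Fix $g$ and suppose that the construction is complete for networks with more links. Write $y^0=y^0(g)$. For $ij\notin g$, let $F_{ij}(a,b)$ be the constant that (A), at $g+ij$, attaches to the curve $\varphi^{g+ij,ij}_{a,b}$. Then
\[
D_{ij}(g+ij)=F_{ij}(Y_i(g),Y_j(g)),\qquad F_{ji}(b,a)=-F_{ij}(a,b),\qquad F_{ij}(y^0_i,y^0_j)=0,
\]
and $F_{ij}(a,\cdot)$ is a scale by \eqref{eq:b}.

\medskip\noindent\textbf{Claim 1.} If $ik$ and $jk$ are distinct links missing from $g$, then for all $a,b$ the difference $F_{ik}(a,x)-F_{jk}(b,x)$ does not depend on $x$.

Put $g_1=g+ik$, $g_2=g+jk$ and $g_3=g+ik+jk$. We have $D_{ij}=D_{ik}-D_{jk}$ at each network. Thus (B), at $g_1$ and $g_2$, gives $D_{ij}(g_3)=D_{ik}(g_2)-D_{jk}(g_1)$. It follows that
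\begin{equation}\label{eq:square}
D_{ik}(g_1)-D_{jk}(g_2)=D_{ij}(g_1)+D_{ij}(g_2)-D_{ij}(g_3).
\end{equation}
The left side is the difference in the claim at $(a,b,x)=(Y_i(g),Y_j(g),Y_k(g))$, and every triple occurs.

If $ij\in g$, then by (A) the right side depends only on curves of $ij$. By Proposition \ref{p:free}(ii), we can move $x$ anywhere while keeping $a$, $b$ and these curves fixed.

If $ij\notin g$, then by (B) the right side is unchanged when $ij$ is added to $g_1,g_2,g_3$. Applying Eq.~\eqref{eq:square} with $g+ij$ in place of $g$, and then (B) at $g+ij$, we find that it equals
\[
D_{ik}(g+ij)-D_{jk}(g+ij)=D_{ij}(g+ij)=F_{ij}(a,b).
\]
This proves the claim. We now distinguish two cases.

\medskip\noindent\textbf{Case (a)}: $g$ has at least two parts. Suppose that player $k$ misses at least two links. By Claim 1, $F_{ik}(a,x)-F_{ik}(a,y^0_k)$ depends neither on $a$ nor on the missing link $ik$. Call it $U_k(g,x)$. If $k$ misses only the link $ik$, put $U_k(g,x)=F_{ik}(y^0_i,x)$. The missing links form a connected graph on $n\ge3$ players, so each of them has an end of the first kind. Consequently,
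\[
F_{ik}(a,x)=U_k(g,x)-U_i(g,a)\qquad\text{for all }ik\notin g,
\]
which gives (B). For (A), let $ij\in g$ lie in the part $K$ and choose $k\notin K$. By (B), the left side of Eq.~\eqref{eq:square} is $D_{ij}(g)$. The right side depends only on curves of $ij$, hence not on $w(K,g)$. So $D_{ij}(g)$ is constant along the curve of $ij$.

\medskip\noindent\textbf{Case (b)}: $N$ is the only part of $g$. This includes the initial case $g=g_N$.

\medskip\noindent\textbf{Claim 2.} There are scales $u_i$ with $u_i(y_i^0)=0$ such that $u_j\circ M^g_{ij}-u_i$ is constant, in each game and for all $i\ne j$.

Let $H_{ij}$ be the set of the maps $M^g_{ij}$ over all games. Their graphs cover $\R^2$ by Proposition \ref{p:free}(ii). We check that $H_{ij}$ is simple. If $ij\notin g$, this follows from Proposition \ref{p:level}. If $ij$ lies on a cycle of $g$, that proposition shows that each member has the form $\varphi^{g,ij}_{0,b}$, and \eqref{eq:b} applies. If $ij$ is a bridge of $g$, we may assume that $j$ has another neighbour $k$, and then $ik\notin g$. By varying the two worths at $g-ij$, we obtain every disagreement point $(a,b)$ of $ij$ without changing $M^g_{jk}$. Thus all the maps $M^g_{jk}\circ\varphi^{g,ij}_{a,b}$ belong to the simple family $H_{ik}$, and $H_{ij}$ is simple too.

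Let $i,j,k$ be distinct, $M\in H_{ij}$ and $M'\in H_{jk}$. Choose a game in which $i,j,k$ receive $0$, $M(0)$, $M'(M(0))$ at $g$. In this game $M^g_{ij}=M$ and $M^g_{jk}=M'$. Hence $M'\circ M\in H_{ik}$.

Identify each player's payoff axis with that of player $1$ through the map $M^g_{1i}$ of the zero game. Every family then contains $\id$, so $H_{ij}\subseteq H_{ik}$ and $H_{jk}\subseteq H_{ik}$. An inclusion between simple families is an equality. Therefore all the families coincide, and the common family is closed under composition. Proposition \ref{p:tools}(i) proves the claim, after we undo the identification and subtract constants.

\medskip\noindent\textbf{Claim 3.} For each $ij\notin g$ there is $\delta_{ij}>0$ with $F_{ij}(a,b)=\delta_{ij}[u_j(b)-u_i(a)]$.

By Proposition \ref{p:level}, $F_{ij}$ is constant on the graph of each member of $H_{ij}$. So $F_{ij}(a,b)=f(u_j(b)-u_i(a))$ for a scale $f$ with $f(0)=0$. Take a spanning tree of $g$. Its path from $i$ to $j$ has at least two links. Let $s,s'$ be the parameters of the first and the last, and keep all other worths fixed. Both in $g$ and in $g+ij$, the first curve of the path depends only on $s$, the last depends only on $s'$, and the others are fixed. Adding the differences along the path, we get
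\[
u_j(Y_j(g))-u_i(Y_i(g))=p_1(s)+p_2(s'),\qquad D_{ij}(g+ij)=q_1(s)+q_2(s').
\]
Here $p_1$ and $p_2$ are bijections of $\R$ by Proposition \ref{p:free}(i). Since $f(p_1+p_2)=q_1+q_2$, Proposition \ref{p:tools}(ii) shows that $f$ is linear.

\medskip\noindent\textbf{Claim 4.} All the numbers $\delta_{ij}$ are equal.

For missing links with a common end, this follows from Claim 1. Let $ij$ and $kl$ be disjoint missing links. If $ik$ or $jl$ is also missing, we compare both with that link. Otherwise, take a spanning tree of $g$ containing $ik$ and $jl$. Deleting a tree link between them gives a split with $i,k\in S$ and $j,l\in T$. Change its parameter. The curves of $ik$ and $jl$ stay fixed in all networks. So, at $g$ and at each larger network, the utility differences of the pairs $(i,j)$ and $(k,l)$ change by the same amount.

At $g$, in the scales of Claim 2, call this amount $\Delta$. It is nonzero by Proposition \ref{p:free}(i). Then $D_{ij}(g+ij)$ changes by $\delta_{ij}\Delta$, and so does $D_{kl}(g+ij)=D_{kl}(g+ij+kl)$. Symmetrically, $D_{ij}(g+ij+kl)$ changes by $\delta_{kl}\Delta$. These two changes at $g+ij+kl$ are equal, so $\delta_{ij}=\delta_{kl}$.

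\medskip
Let $\delta$ be the common value, with $\delta=1$ if $g=g_N$, and put $U_i(g,\cdot)=\delta u_i$. Claim 2 gives (A), and Claims 3 and 4 give (B). The induction is complete.
\end{proof}

It is natural to let bargaining power depend on a player's position. The theorem tells us exactly how this can be done.

\begin{corollary}
Let $\Gamma=g_N$, and let $B^{g,ij}$ divide $t-d_i-d_j$ in a positive ratio $\pi_i:\pi_j$ that may depend on $g$ and $ij$. The protocol is solvable on $\mathbb W$ if and only if there are positive functions $\omega_i$ with
\[
\pi_i:\pi_j=\omega_i(g-L_i(g)):\omega_j(g-L_j(g)).
\]
In particular, powers $\pi_i=\theta(n_i(g))$ give a solvable protocol if and only if $\theta(1),\dots,\theta(n-1)$ is a geometric progression.
\end{corollary}
\begin{proof}
For sufficiency, take $U_i(g,x)=x/\omega_i(g-L_i(g))$. Conversely, take $U$ from Theorem \ref{thm:1}. The curves of $B^{g,ij}$ are the lines of slope $\pi_j/\pi_i$, and two disagreement points have the same curve exactly when they lie on one such line. By Proposition \ref{p:tools}(iii), the scales of $i$ and $j$ at $g$ and at $g-ij$ are affine, and their slopes satisfy $\sigma_i(g)\pi_i=\sigma_j(g)\pi_j$. Putting $x=d$ in Eq.~\eqref{eq:gains} gives $\sigma_i(g)=\sigma_i(g-ij)$. So $\omega_i=1/\sigma_i$ has the required form.

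If $\theta(k)=c\lambda^k$, take $\omega_i(g')=\lambda^{-l(g')}$. For the converse, let $g$ be a star with centre $i$ and $k\le n-2$ leaves, one of which is $j$. Attach an isolated player first to $i$ and then, instead, to $j$. Dividing the two resulting ratios gives
\[
\frac{\theta(k+1)}{\theta(2)}=\frac{\omega_i(g-L_i(g))}{\omega_j(g-L_j(g))}=\frac{\theta(k)}{\theta(1)}.\qedhere
\]
\end{proof}

The second characterization needs only component additive games. It holds for any feasible network, including bipartite ones such as markets of buyers and sellers.

\begin{theorem}\label{thm:2}
A stationary regular protocol satisfying Null Problem is solvable on $\mathbb H$ if and only if, for each block of $\Gamma$, there are scales $u_i$ with $u_i(0)=0$ and numbers $\delta_{ij}>0$ such that the rule of every link $ij$ of the block is given by Eq.~\eqref{eq:delta}. The rules on bridges are not restricted further. Such a protocol is also solvable on $\mathbb W$.
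\end{theorem}
\begin{proof}
For a cycle in a block $Q$, put $U_i(g,x)=u_i(x)/\prod_{e\in g\cap Q}\delta_e$ for the players of $Q$. Then Eq.~\eqref{eq:delta} becomes Eq.~\eqref{eq:gains}, and Proposition \ref{p:exist} gives solvability on $\mathbb W$.

For necessity, fix a cycle $C$. Number its players $1,\dots,m$ modulo $m$. Let $e_k$ join $k$ to $k+1$, write $\varphi^k_{a,b}$ for its curves, and let $H_k$ be the set of all of them. By stationarity and induction, a player's payoff depends only on her component. We call the paths contained in $C$ \emph{arcs}. By choosing their worths in order of increasing length, we can prescribe the payoff of one player in each arc.

\medskip\noindent\textbf{Claim 1.} There are scales $u_k$ and $f_k$, all vanishing at $0$, such that the rule of $e_k$ is
\[
u_{k+1}(x_{k+1})-u_k(x_k)=f_k\big(u_{k+1}(d_{k+1})-u_k(d_k)\big).
\]

The path $P_k=C-e_k$ runs from $k+1$ to $k$. Let $G_k$ be the set of the maps $M^{P_k}_{k+1,k}$ over all games. Deleting a link of $P_k$ leaves an initial piece and a final piece, and all the pieces obtained in this way are distinct. Hence the disagreement payoffs in $P_k$ can be prescribed independently, except that the two end players have disagreement payoff zero. That is, $G_k$ consists of all compositions
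\begin{equation}\label{eq:prod}
\varphi^{k-1}_{*,0}\circ\varphi^{k-2}_{*,*}\circ\dots\circ\varphi^{k+2}_{*,*}\circ\varphi^{k+1}_{0,*},
\end{equation}
where the stars are arbitrary real numbers. For $m=3$ only the two outer factors appear. The graphs of these maps cover $\R^2$ by \eqref{eq:b}, so $G_k$ is simple by Proposition \ref{p:level}.

The same proposition shows that $\varphi^k_{a,b}$ stays fixed when $(b,a)$ moves along the graph of a member of $G_k$. Each such graph meets both axes. Thus every member of $H_k$ can be written both as $\varphi^k_{0,b}$ and as $\varphi^k_{a,0}$. This holds for all $k$. It follows from \eqref{eq:b} that $H_k$ is simple, and from \eqref{eq:prod} that
\[
G_k=H_{k-1}\circ\dots\circ H_{k+1}.
\]
In the zero game all payoffs vanish by Axiom \ref{ax:3}, so $\varphi^m_{0,0}\circ\dots\circ\varphi^1_{0,0}=\id$. Identify the payoff axes through these maps, which fix $0$. Then every $H_l$ contains $\id$, so $H_l\subseteq G_k$ for $l\ne k$, with equality because both families are simple. Since $m\ge3$, all these families coincide and are closed under composition.

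Proposition \ref{p:tools}(i) now gives scales $u_k$ in which all their members are translations. The translation $\varphi^k_{a,b}$ is constant along the graphs of $G_k$, so it depends only on $u_{k+1}(b)-u_k(a)$. By \eqref{eq:b} and Axiom \ref{ax:3}, this dependence is a scale that vanishes at $0$.

\medskip\noindent\textbf{Claim 2.} Each $f_k$ is linear.

Give worth zero to all arcs with fewer than $m-2$ links. In the arc that omits only player $k$, all players then have a common utility $s_k$, and $s_1,\dots,s_m$ are arbitrary. In $P_k$, the first link has disagreement utilities $(0,s_{k+1})$, the last has $(s_k,0)$, and the others have $(0,0)$. So the utility of $k$ exceeds that of $k+1$ by $f_{k+1}(s_{k+1})+f_{k-1}(-s_k)$. Adding the utility differences around $C$, we obtain
\[
\sum_{k=1}^m f_k\big(-f_{k+1}(s_{k+1})-f_{k-1}(-s_k)\big)=0.
\]
Only the $k$-th term contains both $s_k$ and $s_{k+1}$. Fixing the remaining variables and applying Proposition \ref{p:tools}(ii) proves the claim.

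\medskip
Thus Eq.~\eqref{eq:delta} holds on each cycle, with scales that may depend on the cycle. By Proposition \ref{p:tools}(iii), a link rule determines its two scales up to a common factor. Any two links of a block lie on a common cycle, so all the scales obtained for player $i$ in the block are multiples of one scale $r_i$. The link $ij$ then uses a multiple of a pair $(r_i,\gamma_{ij}r_j)$, where $\gamma_{ji}=1/\gamma_{ij}$. The product of the $\gamma_{ij}$ around every cycle is $1$. Hence $\gamma_{ij}=c_j/c_i$ for some positive numbers $c_i$, and the scales $u_i=c_ir_i$ serve the whole block.
\end{proof}

\begin{corollary}
Let $\Gamma=g_N$, and let one symmetric regular rule be used on all links of all networks. The protocol is solvable on $\mathbb H$ if and only if the rule is $u(x_i)-\delta u(d_i)=u(x_j)-\delta u(d_j)$ for a scale $u$ with $u(0)=0$ and some $\delta>0$. The resulting allocation rule is linear in the game if and only if $u$ is linear, that is,
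\[
x_i=\delta\Big(d_i+\frac{t-d_i-d_j}{2}\Big)+(1-\delta)\frac t2 .
\]
\end{corollary}
\begin{proof}
By symmetry, $x_i=x_j$ when $d_i=d_j=0$. This gives Axiom \ref{ax:3}, and it forces $u_i=u_j$ in Theorem \ref{thm:2}. If $u$ is linear, so is the recursion in Proposition \ref{p:exist}. Conversely, let $Y$ be linear, let the link $12$ be worth $2q$, and let $23$ be worth zero. On $\{12,23\}$ we have $u(Y_2)-u(Y_3)=\delta u(q)$. The difference $Y_2-Y_3$ is linear in $q$ and in the worth of this path, and it vanishes exactly when $q=0$. So it equals $cq$ with $c\neq0$. As $Y_3$ is arbitrary, $u(x+cq)=u(x)+\delta u(q)$ for all $x,q$, and $u$ is linear.
\end{proof}

\begin{remark}
For $\delta\le1$, the last formula is the two-person egalitarian Shapley value \cite{Joosten,BFJ}. So the combination proposed in \cite{BGKB} reappears on each link. However, for $0<\alpha<1$ the value $Y^{\alpha-CEM}$ itself follows no stationary protocol on $g_N$. Let the link $12$ be worth $2q$, and let $13$ and $23$ be worth zero. On $\{12,13\}$ we have $Y_1-Y_3=\alpha q$, whatever the worth of that path. Thus the rule of $13$ must give $x_1-x_3=\alpha q$ at $d=(q,0)$, for all $t$ and $q$. Now choose the worth of $\{12,23\}$ so that $(Y_1,Y_3)=(\alpha q,0)$ there. On the triangle the rule requires $Y_1-Y_3=\alpha^2q$, whereas the value gives $\alpha q$.
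\end{remark}

\begin{remark}\label{rem:sharp}
The following examples show why certain hypotheses are present.
\begin{enumerate}[(i)]
\item Equal division $x_i=x_j$ is solvable and gives $Y^{CE}$. It is the limiting case $\delta=0$ and violates Axiom \ref{ax:2}.

\item In Theorem \ref{thm:2}, Axiom \ref{ax:2} cannot be weakened to continuity and strict monotonicity. Let $\Gamma$ be a triangle. Take a continuous, odd, strictly increasing $f$ with $|f|<1$ and $f(z)=z/4$ for $|z|\le2$, and use the rule $x_i-x_j=f(d_i-d_j)$. Let the link opposite to $i$ be worth $2r_i$. On $\Gamma-ij$ we have $Y_i-Y_j=f(r_j)-f(r_i)$. The differences required on $\Gamma$ are a quarter of these, and they add up to zero. So the protocol is solvable on $\mathbb H$. It is not of the form \eqref{eq:delta}, because $f$ is bounded.

\item In Theorem \ref{thm:1}, $\mathbb W$ cannot be replaced by $\mathbb H$ when $n\ge4$. Use Equal Bargaining Power everywhere, except that $x_1-x_2=\frac12(d_1-d_2)$ on the link $12$ whenever $34$ is present. If Eq.~\eqref{eq:gains} held, all scales at a network with a single part would be affine with one slope. Deleting $12$ and then $34$ from $g_N$ would halve this slope, and the opposite order would preserve it, a contradiction.

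Still, the protocol is solvable on $\mathbb H$. Networks lacking $12$ or $34$ receive the Myerson value. For any other $g$, repeat the proof of Proposition \ref{p:exist} with a forest that extends a spanning forest of $g-12-34$. Take $z(g')=2Y(g')$ if $12\in g'$ and $z(g')=Y(g')$ otherwise. Additional terms survive in Eq.~\eqref{eq:cycle} only if $C$ contains both $12$ and $34$. These links then join the same two parts of $g-12-34$, and $C$ has a link inside each part. The additional terms form an alternating sum of $Y_2-Y_1$ over the networks $g-12-34-E$ with $E\subseteq C-12-34$. This sum is zero, since a Myerson payoff does not depend on links in another part.
\end{enumerate}
\end{remark}

\section{A Bargaining Model}\label{sec:4}
So far, link rules have had to share losses as well as gains. Bargaining solutions are usually defined only when the gain is nonnegative. We now restrict both the rules and the games to this situation. Disagreement payoffs can no longer be prescribed freely, so a different argument is needed.

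\begin{axiom}\textbf{Monotone Bargaining}:\label{ax:4}
The link rule is defined and continuous for $d_i,d_j\ge0$ and $t\ge d_i+d_j$. It gives $x=d$ when $t=d_i+d_j$. Each share is strictly increasing and unbounded in $t$, and strictly increasing in the player's own disagreement payoff.
\end{axiom}

\noindent Following a protocol now includes the requirement that every link faces a problem in this domain.

\begin{theorem}\label{thm:3}
Let $\Gamma$ be 2-connected on $N$. A stationary protocol satisfying Monotone Bargaining is solvable on $\mathbb M$ if and only if there are increasing bijections $u_i$ of $[0,\infty)$ such that the rule of every link $ij$ is
\begin{equation}\label{eq:ir}
u_i(x_i)-u_i(d_i)=u_j(x_j)-u_j(d_j).
\end{equation}
\end{theorem}
\begin{proof}
For sufficiency we use the egalitarian solution of \cite{Myerson80,KS}, in the potential form of \cite{HM}. Extend each $u_i$ to an odd scale. Define $\Phi$ recursively, additive over components and with $\Phi(\emptyset)=0$, so that the payoffs
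\[
Y_i(g)=u_i^{-1}\big(\Phi(g)-\Phi(g-L_i(g))\big)
\]
are Component Balanced. On a connected network $g$ this is one equation in $\Phi(g)$, with a unique solution. Both ends of a link $e$ gain $\Phi(g)-\Phi(g-e)$ in utility. Suppose that this is negative for some $g$ and $e$, with $l(g)$ minimal. For each player $k$ who has a link in $g$, minimality gives $\Phi(g-L_k(g))\ge\Phi(g-e-L_k(g))$, and so $Y_k(g)<Y_k(g-e)$. Summing gives $v(g)<v(g-e)$, which is impossible. Thus all gains and payoffs are nonnegative, and $Y$ follows the protocol.

For necessity, fix a cycle $C$ with $m$ players. A monotone game on $C$ extends to $\Gamma$ by $v(g)=v(g\cap C)$. The curve $\varphi^{ij}_{a,b}$ is now an increasing bijection from $[a,\infty)$ to $[b,\infty)$. As before, a vector lying on the curves of a spanning path is determined by its total.

Give worth zero to all arcs and an arbitrary nonnegative worth to $C$. This shows that the maps $\varphi^{ij}_{0,0}$ compose to the identity around $C$. We identify the payoff axes through them, so that $\varphi^{ij}_{0,0}=\id$, and measure payoffs in these coordinates. Worths remain sums of the original payoffs.

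Put $T^{ij}_q=\varphi^{ij}_{0,q}$, so that $T^{ij}_q(0)=q$. By Axiom \ref{ax:4}, $T^{ij}_q(\lambda)$ is strictly increasing in $q$. It takes every value $\mu\ge\lambda$: for $t=\lambda+\mu$ in the original payoffs, the share of $j$ moves continuously from at most $\mu$ to the whole of $t$ as her disagreement payoff rises from $0$ to $t$. Hence $q\mapsto T^{ij}_q(\lambda)$ is an increasing bijection onto $[\lambda,\infty)$. Being continuous and monotone in each variable, $T^{ij}_q(\lambda)$ is jointly continuous.

\medskip\noindent\textbf{Claim 1.} Let $ij\in C$, and let $i'$ and $j'$ be the other neighbours of $i$ and $j$ on $C$. If $\lambda\ge r$, $\mu\ge q$ and $T^{ii'}_q(\lambda)=T^{jj'}_r(\mu)$, then
\[
T^{ii'}_q=T^{jj'}_r\circ\varphi^{ij}_{\lambda,\mu}\quad\text{on }[\lambda,\infty).
\]

Let $A_i$ and $A_j$ be the arcs that omit only $i$ and only $j$. Give worth zero to all arcs other than $A_i$, $A_j$, $A_i+ij$, $A_j+ij$ and $C-ij$. Choose the worths of $A_i$ and $A_j$ so that their players all receive $q$ and $r$, respectively. Let $v(A_i+ij)=v(A_i)$. On $A_i+ij=C-ii'$, player $i$ then receives $0$ and the others receive $q$. Treat $A_j+ij$ likewise.

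Both in $C-ij$ and in $C$, the link $ii'$ now has disagreement payoffs $(0,q)$ and the link $jj'$ has $(0,r)$. The links between $i'$ and $j'$, if any, have $(0,0)$. Choose $v(C-ij)$ so that $i$ receives $\lambda$, $j$ receives $\mu$, and the others receive $y=T^{ii'}_q(\lambda)=T^{jj'}_r(\mu)$. Since $\mu\ge q$, $\lambda\ge r$ and $y\ge\max\{q,r\}$, this worth is at least $v(A_i)$ and $v(A_j)$. The game is therefore monotone for every choice of $v(C)\ge v(C-ij)$. As $v(C)$ varies, the payoff of $i$ in $C$ covers $[\lambda,\infty)$. Comparing the two routes from $i$ to $j$ proves the claim.

\medskip
Take $r=0$ in Claim 1. It shows that $\varphi^{ij}_{\lambda,\mu}$ is the restriction of $T^{ii'}_q$ whenever $\mu=T^{ii'}_q(\lambda)$. With $\lambda=0$, we get $T^{ij}_q=T^{ii'}_q$, and we denote this map by $T^i_q$. Putting $\mu=T^i_p(\lambda)$, we can restate Claim 1 as follows:
\begin{equation}\label{eq:local}
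\lambda\ge r,\quad T^i_p(\lambda)\ge q,\quad T^i_q(\lambda)=T^j_r(T^i_p(\lambda))\quad\Longrightarrow\quad T^i_q=T^j_r\circ T^i_p\ \text{ on }[\lambda,\infty).
\end{equation}

\noindent\textbf{Claim 2.} The family $(T^i_q)_{q\ge0}$ is closed under composition, and $T^i_q=T^j_q$ for all $q$.

Fix $s,s'\ge0$ and $\varepsilon>0$. All our maps send $[\varepsilon,\infty)$ into itself, and we first work on this interval. Define $L$ by $T^i_L(\varepsilon)=T^i_s(T^i_{s'}(\varepsilon))$, so that $L\ge s,s'$. Define the continuous function $q(r,p)$ by
\[
T^i_{q(r,p)}(\varepsilon)=T^j_r(T^i_p(\varepsilon)).
\]
We have $q(0,p)=p<T^i_p(\varepsilon)$. By compactness, there is $r_0\in(0,\varepsilon]$ such that $q(r,p)<T^i_p(\varepsilon)$ for all $r\le r_0$ and $p\le L$. Then \eqref{eq:local} gives
\begin{equation}\label{eq:step}
T^j_r\circ T^i_p=T^i_{q(r,p)}\quad\text{on }[\varepsilon,\infty),\qquad r\le r_0,\ p\le L.
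\end{equation}
The increment $q(r_0,p)-p$ has a positive minimum on $[0,L]$, and all smaller increments are available. Starting from $T^i_0=\id$, we therefore reach $T^i_s$ in finitely many steps:
\begin{equation}\label{eq:factor}
T^i_s=T^j_{r_\nu}\circ\dots\circ T^j_{r_1}\quad\text{on }[\varepsilon,\infty),\qquad r_1,\dots,r_\nu\le r_0.
\end{equation}
Apply the same factors, one at a time, to $T^i_{s'}$. Each factor is at least $\id$, so the value at $\varepsilon$ never exceeds $T^i_L(\varepsilon)$. Thus Eq.~\eqref{eq:step} applies at every step, and $T^i_s\circ T^i_{s'}=T^i_L$ on $[\varepsilon,\infty)$.

A member of the family is determined by its value at any one point, so $L$ does not depend on $\varepsilon$. By continuity the identity holds on $[0,\infty)$. The family of $j$ is closed under composition for the same reason. Hence Eq.~\eqref{eq:factor} shows that $T^i_s=T^j_r$ on $[\varepsilon,\infty)$ for some $r$, again independent of $\varepsilon$. Letting $\varepsilon\to0$ gives $r=s$. This proves the claim.

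\medskip
We may now drop the superscript. Evaluation at $0$ gives $T_s\circ T_p=T_{s*p}$, where $s*p=T_s(p)$. So $*$ is an associative operation on $[0,\infty)$, continuous and strictly increasing in each variable. Acz\'el's theorem states that any such operation on a real interval satisfies $u(s*p)=u(s)+u(p)$ for a continuous strictly monotone function $u$, see \cite{Aczel,CP}. We may take $u$ increasing. Since $0*0=0$ and the range of $u$ is closed under addition, $u$ is a bijection of $[0,\infty)$.

For $\mu\ge\lambda$, the curve $\varphi^{ij}_{\lambda,\mu}$ is a restriction of some $T_p$, so $u(x_j)-u(x_i)$ is constant along it. For $\mu\le\lambda$, exchange $i$ and $j$. Undoing the identification of the axes gives Eq.~\eqref{eq:ir} on $C$.

Finally, a rule of the form \eqref{eq:ir} determines $(u_i,u_j)$ up to a common factor. Indeed, if $(\psi_i\circ u_i,\psi_j\circ u_j)$ gives the same rule, then $\psi_i(a+s)-\psi_i(a)=\psi_j(s)$ for all $a,s\ge0$, so $\psi_i=\psi_j$ is linear. The functions obtained on different cycles can therefore be matched as at the end of the proof of Theorem \ref{thm:2}.
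\end{proof}

We apply the theorem to Nash bargaining. Let player $i$ have a concave, continuously differentiable utility $V_i$ on $[0,\infty)$ with $V_i'>0$. The link $ij$ has bargaining powers $\beta_{ij},\beta_{ji}>0$ and chooses the shares $x\geq d$ that maximize
\[
\big(V_i(x_i)-V_i(d_i)\big)^{\beta_{ij}}\big(V_j(x_j)-V_j(d_j)\big)^{\beta_{ji}}.
\]
The weighted Myerson value with weights $\omega_i$ is the Component Balanced rule under which the gains from each link $ij$ are in the ratio $\omega_i:\omega_j$.

\begin{corollary}
Let $\Gamma$ be 2-connected on $N$. Nash bargaining on all links is solvable on $\mathbb M$ if and only if there are $\omega_i>0$, $c_i>0$ and $\kappa\ge0$ such that
\[
\frac{\beta_{ij}}{\beta_{ji}}=\frac{\omega_i}{\omega_j}\quad\text{for all }ij\in\Gamma,\qquad V_i'(x)=c_ie^{-\kappa x/\omega_i}\quad\text{for all }i\in N.
\]
The outcome is then the weighted Myerson value. With equal powers, the condition is that all players have the same constant absolute risk aversion, possibly zero, and the outcome is the Myerson value.
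\end{corollary}
\begin{proof}
Put $R_i(d,x)=(V_i(x)-V_i(d))/V_i'(x)$. The shares are determined by
\begin{equation}\label{eq:foc}
R_i(d_i,x_i)/\beta_{ij}=R_j(d_j,x_j)/\beta_{ji}.
\end{equation}
For $x\ge d$, the function $R_i$ is continuous, strictly decreasing in $d$, strictly increasing in $x$, and at least $x-d$. Hence Axiom \ref{ax:4} holds. Moreover, $R_i(d,d+z)/z\to1$ as $z\downarrow0$, so every curve leaves its disagreement point with slope $\beta_{ji}/\beta_{ij}$.

Suppose that the protocol is solvable. By Eq.~\eqref{eq:ir}, a curve that starts at a point of another curve is the continuation of that curve. This is the step-by-step property of \cite{Kalai}. Every curve therefore has a constant right derivative and is a straight line. By the uniqueness of $(u_i,u_j)$, we get $u_i(x)=x/\omega_i$ with $\omega_i/\omega_j=\beta_{ij}/\beta_{ji}$.

Eq.~\eqref{eq:foc} now reads $R_i(d_i,d_i+\omega_is)/\omega_i=R_j(d_j,d_j+\omega_js)/\omega_j$ for all $d_i,d_j,s\ge0$. Since $\Gamma$ is connected, both sides equal one function $\eta(s)$ common to all players. Thus
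\[
V_i(x)-V_i(x-\omega_is)=\omega_i\,\eta(s)V_i'(x)\qquad\text{for }x\ge\omega_is.
\]
Differentiating in $s$ gives $V_i'(x-\omega_is)=\eta'(s)V_i'(x)$. The increments of the continuous function $\log V_i'$ depend only on the length of the interval, so $V_i'(x)=c_ie^{-a_ix}$. Then $\eta'(s)=e^{a_i\omega_is}$, and $\kappa=a_i\omega_i$ is the same for all players. It is nonnegative by concavity.

Conversely, under the stated conditions $R_i(d,d+z)/\omega_i=(e^{\kappa z/\omega_i}-1)/\kappa$, to be read as $z/\omega_i$ if $\kappa=0$. So Eq.~\eqref{eq:foc} is Eq.~\eqref{eq:ir} with $u_i(x)=x/\omega_i$, and Theorem \ref{thm:3} applies.
\end{proof}

\section{Conclusions}\label{sec:5}
Equal Bargaining Power is usually adopted as a principle of fairness. Within the three settings studied here, it is also, up to the choice of utilities, the condition for bilateral agreements to be compatible around cycles. A designer who writes fixed regular rules into the links of a block, paying zero in the zero problem, has exactly two instruments: a utility scale for each player and a discount factor for each link. Under Monotone Bargaining only the scales remain.

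Several questions are left open. Remark \ref{rem:sharp}(iii) shows that component additive games admit further non-stationary protocols, which we have not classified. We have proved Theorem \ref{thm:1} only when all links are feasible. Our monotonicity axioms exclude rules whose shares are constant over a range, such as constrained egalitarianism. Finally, one may ask the same question when a player threatens to withdraw all her links, as in \cite{Myerson80,Huettner}.

\end{document}
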